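# COMPUTING THE p-RADIUS OF MATRICES OF FIXED DIMENSION TO HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give deterministic algorithms that compute the $p$-radius of a finite family of rational $d\times d$ matrices, for rational $p\ge1$, with relative error $\varepsilon$. For arbitrary matrices and fixed $d$ and $p$, the running time is $\varepsilon^{-O(d/p)}$ times a polynomial in the input length and in $\log(1/\varepsilon)$. For nonnegative matrices it is $(pd\log(1/\varepsilon))^{O(d)}$ times a polynomial in the input length. No irreducibility or spectral gap is assumed. Under the Exponential Time Hypothesis, the first exponent is optimal up to an absolute factor when $p\ge d$ is not an even integer, and so is the second when $p$ is not an integer.

**Key words.** $p$-radius, joint spectral radius, extremal norm, linear programming, Exponential Time Hypothesis

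**AMS subject classifications.** 15A60, 65F15, 68Q17, 90C05

## 1. Introduction

Let $\mathcal M=\{A_1,\dots,A_m\}$ be a family of real $d\times d$ matrices, with $d\ge2$ and repetitions allowed. Let $\Pi_n$ be the product of $n$ independent, uniformly chosen members of $\mathcal M$, with $\Pi_0=I$. For $1\le p<\infty$, the *$p$-radius* of $\mathcal M$ is

$$\rho_p=\lim_{n\to\infty}M_n^{1/(pn)},\qquad M_n=\mathbb E\|\Pi_n\|^p,\tag{1.1}$$

where $\|\cdot\|$ is the Euclidean operator norm. This quantity governs the $L_p$-regularity of refinable functions and the moment stability of randomly switched linear systems.

Throughout, the matrices and $p$ are rational, and $L$ is their total bit length. To compute $\rho_p$ *to $k$ bits*, $k\ge1$, is to find a rational $\hat\rho$ with $|\hat\rho-\rho_p|\le\varepsilon\rho_p$, where $\varepsilon=2^{-k}$.

If $p$ is even, or if $p$ is an integer and the matrices are nonnegative, then $\rho_p^p$ is the spectral radius of $\frac1m\sum_iA_i^{\otimes p}$ [17, 21]. For fixed $p$ these cases take polynomial time. We are concerned with all the others.

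Jungers and Protasov [9, Theorems 3.14 and 4.3] obtained a priori bounds for families with an invariant cone. For nonnegative matrices, the value $\beta_p$ of a convex program satisfies $d^{1/p-1}\beta_p\le\rho_p\le\beta_p$. Applying this to all products of length about $(\ln d)/\varepsilon$ gives relative error $\varepsilon$, at a cost exponential in $1/\varepsilon$. They asked whether matrices with negative entries admit any algorithm with guaranteed accuracy. Morris showed that they do, by enumerating long products and using the following inequality.

**THEOREM 1.1** ([12, Theorem 1.2], applied to the law of $\Pi_n$). *With $\Gamma=d^{2+(d+1)p}$, one has $M_{dn}\le\Gamma\rho_p^{pn}M_n^{d-1}$ for all $n\ge1$.*

Faster methods are known for positive and, more generally, dominated families. For these, Morris [13] obtains $k$ bits from $\exp(O(k^{1-1/d}))$ products, with constants that depend on the family and are not estimated. Polynomial discretizations of transfer operators converge exponentially when the underlying maps contract a complex domain [2]. Their output can be validated with positive test functions [16].

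For general families there are also a geometric algorithm based on invariant convex bodies [17], spectral lower bounds [14], and Monte Carlo and mesh methods [20]; see the survey in [13, section 3]. Recently Fu [6] approximated related finite sums, with $p=1$, by compressing zonotopes in $\mathbb R^d$ to $O(\varepsilon^{-d})$ generators.

In this paper we prove the following bounds. The constants in the exponents are absolute, and the lower bounds assume the Exponential Time Hypothesis (ETH).

| Matrices | Deterministic time | The exponent is of optimal order if |
|---|---|---|
| arbitrary (Theorem 4.3) | $C(d,p)\,(L+k)^{O(1)}\,\varepsilon^{-O(d/p)}$ | $p\ge d$ and $p$ is not an even integer |
| nonnegative (Theorem 5.3) | $L^{O(1)}\,(pd\log_2(1/\varepsilon))^{O(d)}$ | $p$ is not an integer |

In fixed dimension, the first algorithm removes the cone hypothesis of [9] and replaces its exponential dependence on $1/\varepsilon$ by a power of $1/\varepsilon$. The exponent of this power tends to zero as $p$ grows. In the nonnegative setting of [9], the second algorithm reduces the dependence on the number of bits from doubly exponential to polynomial.

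Both bounds are at least exponential in $d$. For nonnegative matrices with $m$ and $\varepsilon$ fixed and $d$ large, the method of [9] therefore remains faster.

Both algorithms search, by linear programming, for a substitute for an extremal norm. Their target is the resolvent series used in [5] and [9, Proposition 3.7], and their certificate is a positive test function, as in [16]. The new points are a linear program that provably finds such a function without any contraction hypothesis, and a sequence of changes of basis that keeps this program small.

Section 2 contains the lower bounds and section 3 the linear program. Sections 4 and 5 give the two algorithms, and section 6 treats other cones.

## 2. Limits to the computability of the p-radius

In this section $d$ and $p$ are fixed, and implied constants may depend on them unless they are called absolute. ETH asserts that for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

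We first show that $p$-radii encode sums over words. The device of a rank-one matrix that restarts the product is familiar from the joint spectral radius [3]. For a finite word $w$, possibly empty, $A_w$ denotes the corresponding product and $|w|$ its length.

**LEMMA 2.1.** *Let $A_1,\dots,A_m,u,v$ be rational, with $\sum_i\|A_i\|^p\le\frac12$ and $|(u,v)|\ge1$. Let $U\ge(\|u\|\|v\|)^p$ be an integer. Then*

$$G=\sum_w|(u,A_wv)|^p$$

*can be found within $2^{-l}$ from the $p$-radii, to $k=l+2\log_2U+O(1)$ bits, of $O(k)$ families $\{A_1,\dots,A_m,\theta vu^T\}$. Here $\theta\in[0,1]$ has $O(k)$ bits. The remaining work is polynomial, of absolute degree.*

*Proof.* For $0<z<2$ put $\Psi(z)=\sum_wz^{|w|+1}|(u,A_wv)|^p$. The words of length $n$ contribute at most $U2^{-n}$ to $G$, and the empty word contributes at least $1$. Hence $1\le G=\Psi(1)\le2U$, and $0\le(\ln\Psi)'\le10U$ on $[\frac12,\frac32]$.

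Let $\Lambda$ be $m+1$ times the $p$th power of the $p$-radius of the enlarged family. Then $1/\Lambda$ is the radius of convergence of the sum of $z^n\|B\|^p$ over all products $B$ of all lengths $n$. The products containing $\theta vu^T$ exactly $j\ge1$ times contribute

$$z\theta^p\,(\theta^p\Psi(z))^{j-1}\sum_wz^{|w|}\|A_wv\|^p\sum_wz^{|w|}\|A_w^Tu\|^p .$$

So for $0<z<2$ the series converges exactly when $\theta^p\Psi(z)<1$.

Let $0<\sigma\le\frac12$. Knowing the $p$-radius to $\log_2(1/\sigma)+O(1)$ bits certifies at least one of $\Lambda<1+\sigma$ and $\Lambda>(1+\sigma)^{-1}$. The first implies $\theta^pG\le e^{10U\sigma}$, and the second implies $\theta^pG\ge e^{-10U\sigma}$. Bisection on $\theta\in[0,1]$, for $\lceil\log_2(1/\sigma)\rceil$ steps, thus determines $G^{-1/p}$ with relative error $O(U\sigma)$. This determines $G$ within $O(U^2\sigma)$. ∎

**THEOREM 2.2.** *Assume ETH. There are absolute constants $c>0$ and $d_0$ with the following properties.*

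(a) *If $d\ge2$ and $p\ge1$ is not an even integer, no deterministic algorithm computes $\rho_p$ to $k$ bits for all $d\times d$ families in time $(L+k)^{O(1)}2^{ck\min\{1,d/p\}}$.*

(b) *If $d\ge d_0$ and $p>1$ is not an integer, no deterministic algorithm does so for all nonnegative $d\times d$ families in time $O((L+k)^{cd})$.*

*Proof.* We reduce from Exact Cover: given $m$ nonempty subsets of an $n$-element set $\Omega$, do some of them partition $\Omega$?

Recall the reduction from 3-SAT. The elements are the variables, the clauses and the occurrences of literals. For each variable and truth value, one set consists of the variable and the occurrences that this value makes false. For each occurrence $o$ in a clause $C$, there are the sets $\{o\}$ and $\{o,C\}$. Thus $m\le2n$. By the sparsification lemma [7], ETH gives $c_0>0$ such that these instances cannot be solved in time $O(2^{c_0n})$. We take $c=c_0/100$ and assume that $n$ is large.

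As in [15], we pack the instance into a few integers. Split $\Omega$ into $r$ groups $\Omega_j$ of size at most $\nu=\lceil n/r\rceil$, and number the elements of each group from $0$. With $W=n2^\nu$, assign to $E\subset\Omega$ the vector $a_E\in\mathbb Z_+^r$ given by

$$a_{E,j}=\sum_{i\in E\cap\Omega_j}(W+2^i).$$

Let $b=a_\Omega$ and $\beta=\|b\|_1\le2n^22^\nu$. For a word $w$ whose letters are sets of the instance, let $s(w)$ be the sum of their vectors.

We claim that $s(w)=b$ exactly when the letters of $w$ partition $\Omega$. Suppose that $s_j(w)=b_j$, and let $i$ count the occurrences in $w$ of elements of $\Omega_j$. Since $b_j<(|\Omega_j|+1)W$, we have $i\le|\Omega_j|$. The $i$ powers of two therefore sum to less than $W$. Hence $i=|\Omega_j|$ and their sum is $2^i-1$, which forces them to be distinct. The converse is clear.

*Part* (a). For $d\ge3$ take $r=d-2$ and $\alpha=1/(n\beta)$. Define $J_E$ on $\mathbb R\times\mathbb R^r\times\mathbb R$ by

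$$J_E(x_0,x_1,x_2)=\big(x_0,\ x_1+\alpha x_0a_E,\ x_2+2\alpha(a_E,x_1)+\alpha^2\|a_E\|^2x_0\big).$$

With $v=(1,0,0)$ we have $J_wv=(1,\alpha s(w),\alpha^2\|s(w)\|^2)$. Put $u_y=(\|b\|^2+y,-2b/\alpha,\alpha^{-2})$. Then

$$(u_y,J_wv)=\xi(w)+y,\qquad \xi(w)=\|s(w)-b\|^2 .$$

For $d=2$ take $r=1$, drop the last coordinate, and use $u_y=(y-b,1/\alpha)$ and $\xi(w)=s(w)-b$. In both cases $\xi(w)$ is an integer that vanishes exactly on partitions. Also $r\ge d/3$ and $\|J_E-I\|\le4/n$.

Choose a rational $t>0$ with $\frac1{8m}\le t^p\le\frac1{4m}$, and put $A_E=tJ_E$. For $|y|\le\frac12$, Lemma 2.1 applies, with $U=O((n\beta)^{2p})$, to

$$G(y)=\sum_wt^{p|w|}|\xi(w)+y|^p .$$

Let $Z=\sum_{\xi(w)=0}t^{p|w|}$. If there is no partition, then $Z=0$. If there is a partition into $\ell$ sets, then $Z\ge\ell!\,(8m)^{-\ell}\ge e^{-8m}\ge2^{-24n}$.

Let $q=\lceil2p\rceil$. Since $p$ is not an even integer, $|j|^p$ does not agree with a polynomial on $\mathbb Z$. So there is an integer $j_0$ with

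$$\kappa=\sum_{i=0}^q(-1)^{q-i}\binom qi|j_0+i|^p\ne0 .$$

The $q$th derivative of $|x|^p$ is bounded on $|x|\ge\frac12$, and $\sum_wt^{p|w|}\le2$. Hence, for small $h>0$,

$$h^{-p}\sum_{i=0}^q(-1)^{q-i}\binom qiG((j_0+i)h)=\kappa Z+O(h^p).\tag{2.1}$$

Take for $h$ a power of two with $h^p$ of order $2^{-30n}$. Then $q+1$ values of $G$, each within $2^{-60n}$, decide whether $Z=0$.

The families used have length polynomial in $n$. The required accuracy is

$$k\le60n+4pn/r+O(\log n)\le61n+12pn/d .$$

Thus $k\min\{1,d/p\}\le73n$, and the supposed algorithm contradicts the choice of $c_0$.

*Part* (b). Take $r=d-1$, $q=\lceil p\rceil$ and $t^{-1}=8(d+q)(2m)^{\beta+1}$. Let $Y$ be a power of two with

$$2Y^{p-q}\le\frac{t^{p\beta}}{4(d+q)},\qquad \log Y=O(\beta^2\log 2m).$$

Put

$$A_E=t^{\|a_E\|_1}\operatorname{diag}(Y^{-a_{E,1}},\dots,Y^{-a_{E,r}},1),\qquad v=(1,\dots,1),\qquad u_y=(Y^{b_1},\dots,Y^{b_r},y).$$

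For $1\le y\le q+1$ these data are nonnegative. Lemma 2.1 applies to

$$G(y)=\sum_wt^{p\|s(w)\|_1}(\zeta(w)+y)^p,\qquad \zeta(w)=\sum_jY^{b_j-s_j(w)} .$$

By the mean value theorem, the $q$th difference of $G$ at $1,\dots,q+1$ equals $p(p-1)\cdots(p-q+1)\,\Sigma$, where

$$\Sigma=\sum_wt^{p\|s(w)\|_1}(\zeta(w)+y_w)^{p-q},\qquad y_w\in[1,q+1].$$

The factor in front of $\Sigma$ is nonzero because $p$ is not an integer. If a partition exists, then $\Sigma\ge t^{p\beta}/(d+q)$.

Suppose that none exists. Then every word has $s_j(w)<b_j$ for some $j$, or has $\|s(w)\|_1>\beta$. Words of the first kind have $\zeta(w)\ge Y$ and contribute at most $2Y^{p-q}$. At most $(2m)^i$ words have $\|s(w)\|_1=i$, so words of the second kind contribute at most $2(2mt^p)^{\beta+1}$. Altogether $\Sigma\le t^{p\beta}/(2(d+q))$.

The two cases can be distinguished with $L+k\le\beta^3n^{O(1)}=2^{3n/r}n^{O(1)}$. The supposed algorithm would then solve Exact Cover in time $2^{(3cd+C)n/(d-1)}n^{O(1)}$, with $C$ absolute. This is impossible for large $d$. ∎

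**COROLLARY 2.3.** *Let $p\ge1$ be fixed and not an even integer. Computing $\rho_p$ to $k$ bits, with $k$ in unary, is #P-hard under Turing reductions for $2\times2$ matrices.*

*Proof.* Use the construction of part (a) with $d=2$, taking as sets the edges of a graph with an even number $n$ of vertices. Then $Z$ is $t^{pn/2}(n/2)!$ times the number of perfect matchings. Formula (2.1), with $\log(1/h)$ a suitable polynomial in $n$, recovers this number. Computing it is #P-hard [19]. ∎

For $p=1$ and unbounded dimension, a related #P-hardness result for sums over words is due to Kiefer [10].

## 3. Approximating the p-radius by linear programming

Let $V=\mathbb R^d$, or let $V=\mathbb R^d_+$ if the matrices are nonnegative. Put

$$S=\{x\in V:\|x\|_\infty=1\},\qquad \phi_y(x)=|(x,y)|^p .$$

We build a finite set that serves two purposes: it indexes the trial functions $\phi_y$, and it supplies the points where they are tested. The symmetry $\phi_y(x)=\phi_x(y)$ makes this possible.

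### 3.1. Grids

**DEFINITION 3.1.** *An $\eta$-grid is a finite set $X\subset S$ of rational points, covered by subsets called cells, with the following properties.*

(G1) *If $z,z'$ lie in one cell, then $\phi_y(z)\le\frac43\phi_y(z')+\eta\|y\|_1^p$ for all $y\in V$.*

(G2) *For each $x\in S$ there are real weights $w_z(x)$, supported on one cell, such that $\sum_zw_z(x)=1$, $\sum_z|w_z(x)|\le\frac54$, and*

$$\Big|\phi_y(x)-\sum_zw_z(x)\phi_y(z)\Big|\le\eta\|y\|_1^p\qquad\text{for all }y\in V.$$

The weights appear only in the proofs and are never computed. They come from the standard norming set argument [8].

**LEMMA 3.2.** *Let $B\subset\mathbb R^{d-1}$ be a box and $K\ge1$ an integer. Let $Q$ be the product grid that divides each side of $B$ into $5dK^2$ equal parts. For every $x\in B$ there are weights with $\sum_{z\in Q}|w_z|\le\frac54$ such that $P(x)=\sum_zw_zP(z)$ for all polynomials $P$ of degree at most $K$.*

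*Proof.* Along a side of length $\ell_i$, Markov's inequality gives $|\partial_iP|\le2K^2\ell_i^{-1}\max_B|P|$. Moving to the nearest point of $Q$ therefore changes $P$ by at most $\frac15\max_B|P|$. So $|P(x)|\le\frac54\max_Q|P|$. Extend the functional $P|_Q\mapsto P(x)$ to $\ell_\infty(Q)$ by the Hahn–Banach theorem. ∎

Local polynomial approximation of $|(x,y)|^p$ is also used for sketching in small dimension [11].

**PROPOSITION 3.3.** *Let $0<\eta<1$.*

(a) *For $V=\mathbb R^d$ there is an $\eta$-grid with $O_{d,p}(\eta^{-(d-1)/p})$ points. Moreover, every $x\in S$ lies within $\ell_1$-distance $\eta^{1/p}$ of it.*

(b) *For $V=\mathbb R^d_+$ there is an $\eta$-grid with $(pd\log_2(2/\eta))^{O(d)}$ points.*

*Both grids can be listed in time polynomial in these bounds.*

*Proof.* (a) Cut the $2d$ faces of $S$ into cubes of side $h$. In each cube take as a cell the grid of Lemma 3.2 with $K=\lceil p\rceil$. On a cube, $(z,y)$ ranges over an interval of length at most $h\|y\|_1$.

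The derivative of $|t|^p$ of order $K-1$ is Hölder continuous on $\mathbb R$ with exponent $p-K+1$. By Taylor's formula, $\phi_y$ is therefore within $C_ph^p\|y\|_1^p$ of a polynomial of degree less than $K$ on the cube. Lemma 3.2 gives (G2) as soon as $\frac94C_ph^p\le\eta$.

Property (G1) follows from the inequality $(a+b)^p\le\frac43a^p+C'_pb^p$ for $a,b\ge0$. It remains to take $h$ to be a sufficiently small constant multiple of $\eta^{1/p}$, rounded so that $2/h$ is an integer.

(b) Put

$$K=\lceil\log_2(2p/\eta)\rceil,\qquad \lambda=1+\frac1{4\lceil p\rceil},\qquad J=4\lceil p\rceil K,$$

so that $\lambda^{-J}\le2^{-K}$. On each of the $d$ faces of $S$, consider the boxes whose sides are intervals $[\lambda^{-j},\lambda^{1-j}]$, $1\le j\le J$. Take as cells their grids from Lemma 3.2. This gives at most $d(5dK^2J+1)^{d-1}$ points. In one box we have $z\le\lambda z'$ coordinatewise, and $\lambda^p\le e^{1/4}<\frac43$. This proves (G1).

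Given $x\in S$, raise all coordinates smaller than $\lambda^{-J}$ to this value. This changes $\phi_y(x)$ by at most $p2^{-K}\|y\|_1^p$, and it places $x$ in a box. Let $c$ be the lower corner of that box.

For $y\ne0$ and $z$ in the box, write $(z,y)=(c,y)(1+t)$. Here $t$ is affine in $z$ and $0\le t\le1/(4p)$. Since $|\binom pj|\le p^j$, truncating the binomial series at degree $K$ approximates $\phi_y$ on the box within $\frac134^{-K}\|y\|_1^p$. Lemma 3.2 now gives (G2), with error at most

$$\big(p2^{-K}+4^{-K}\big)\|y\|_1^p\le\eta\|y\|_1^p.\qquad∎$$

### 3.2. The linear program

Fix a rational $r>0$, and let $A$ denote a uniformly chosen member of $\mathcal M$. Define

$$Tf(x)=\mathbb Ef(Ax/r),\qquad g(x)=\sum_i|x_i|^p,\qquad f_r=\sum_{n\ge0}T^ng,$$

and

$$\Phi(r)=\sum_jf_r(e_j)=\sum_{n\ge0}r^{-pn}\sum_{i,j}\mathbb E|(\Pi_n)_{ij}|^p .$$

If $\Phi(r)<\infty$, then $\rho_p\le r$ and $f_r-Tf_r=g$.

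Write $|A|=\sum_{i,j}|a_{ij}|$. Choose integers $R\ge d$ and $D\ge\max\{d^p,\mathbb E(|A|/r)^p\}$. Let $X$ be an $\eta$-grid with $\eta=1/(250RD)$. For real unknowns $c_y$, $y\in X$, put

$$f=\sum_{y\in X}c_y\phi_y,\qquad e=f-Tf-g .$$

Replace the numbers $\phi_y(z)$, $T\phi_y(z)$ and $g(z)$, for $y,z\in X$, by rational approximations with error at most $\eta$. This gives rational affine expressions $\tilde f(z)$ and $\tilde e(z)$ in the unknowns. The program $\mathrm{LP}(r,R)$ asks for a solution of

$$\begin{aligned}&\textstyle\sum_y|c_y|\le2R,\\ &|\tilde e(z)|\le\tfrac14&&\text{for }z\in X,\\ &2\tilde f(z')-\tilde f(z)\ge\tfrac12&&\text{for }z,z'\text{ in one cell, including }z=z'.\end{aligned}\tag{3.1}$$

Writing $c_y=c_y^+-c_y^-$ makes this a linear program. Its coefficients can be computed, and it can be solved [18], in time polynomial in $|X|$, in $p$, and in the bit lengths of the data.

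**THEOREM 3.4.** (i) *If $\Phi(r)\le R$, then $\mathrm{LP}(r,R)$ is feasible.*

(ii) *If it is feasible, then $\rho_p\le r$, and every solution satisfies $\frac12f_r\le f\le\frac32f_r$ on $V$.*

*Proof.* Let $\tau=5RD\eta=\frac1{50}$. For $x\in S$, each of

$$\|x\|_1^p,\qquad \mathbb E\|Ax/r\|_1^p,\qquad \mathbb E\|A^Tx/r\|_1^p$$

is at most $D$. Whenever $\sum|c_y|\le2R$, the values $\tilde f(z)$ and $\tilde e(z)$ differ from $f(z)$ and $e(z)$ by at most $(4R+1)\eta\le\tau$.

(i) We have $T^ng=r^{-pn}\mathbb E\sum_i\phi_{\Pi_n^Te_i}$. Normalizing the vectors $\Pi_n^Te_i$ gives a countable representation

$$f_r=\sum_{y\in S}\omega_y\phi_y,\qquad \omega_y\ge0,\qquad \sum_y\omega_y\le\Phi(r)\le R .$$

Set $c_z=\sum_y\omega_yw_z(y)$, so that $\sum|c_z|\le\frac54R$. By (G2) and symmetry,

$$|f(x)-f_r(x)|\le\eta R\|x\|_1^p\qquad(x\in V).$$

Hence, on $S$, we have $|f-f_r|\le\tau$ and $|e|=|(I-T)(f-f_r)|\le\tau$. In particular $|\tilde e|\le2\tau<\frac14$ on $X$.

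Since $f_r\ge g\ge1$ on $S$, property (G1) gives $2f_r(z')-f_r(z)\ge\frac23-\tau$ within a cell. As $|\tilde f-f_r|\le2\tau$ on $X$, we obtain

$$2\tilde f(z')-\tilde f(z)\ge\tfrac23-7\tau>\tfrac12 .$$

(ii) Fix $x\in S$ and its weights $w_z$. Recall that $T\phi_y=\mathbb E\phi_{A^Ty/r}$ and $g=\sum_i\phi_{e_i}$. So (G2) gives

$$\Big|f(x)-\sum_zw_zf(z)\Big|\le\tau,\qquad \Big|e(x)-\sum_zw_ze(z)\Big|\le(4RD+d)\eta\le\tau .$$

Consequently $|e(x)|\le\frac54(\frac14+\tau)+\tau<\frac12$.

Let $a$ be the minimum of $\tilde f$ on the cell supporting the weights. By (3.1), $a\ge\frac12$ and $\tilde f\le2a$ on this cell. The negative weights have total modulus at most $\frac18$. Hence $\sum w_z\tilde f(z)\ge\frac78a$, and

$$f(x)\ge\tfrac7{16}-\tfrac94\tau>0 .$$

By homogeneity, $f>0$ on $V\setminus\{0\}$ and

$$\tfrac12g\le f-Tf\le\tfrac32g\quad\text{on }V.$$

By compactness of $S$, it follows that $0\le Tf\le\theta f$ for some $\theta<1$. Therefore $f=\sum_nT^n(f-Tf)$, which lies between $\frac12f_r$ and $\frac32f_r$. In particular $\Phi(r)$ is finite. ∎

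## 4. Arbitrary matrices

In this section $V=\mathbb R^d$, we use the grids of Proposition 3.3(a), and implied constants may depend on $d$ and $p$.

The size of $\mathrm{LP}(r,R)$ is governed by $R$. In a fixed basis, $\Phi(r)$ can be too large: for a Jordan block with eigenvalue $1$, it has order $(r-1)^{-p(d-1)-1}$ as $r\downarrow1$. We therefore change the basis as $r$ approaches $\rho_p$.

Put $C_0=(96d^2)^p$. Call a basis *$H$-adapted* if, in this basis,

$$M_n\le C_0H^{pn}\qquad\text{for all }n\ge0 .$$

The first lemma says that an adapted basis remains usable somewhat below $H$.

**LEMMA 4.1.** *There is a computable $C_1=C_1(d,p)\ge d$ with the following property. If the basis is $H$-adapted, $0<\Delta\le H$, and $\rho_p\le H-\frac34\Delta$, then*

$$\Phi(H-\tfrac12\Delta)\le C_1H/\Delta .$$

*Proof.* Put $\delta=\Delta/H$, $\sigma=H-\frac34\Delta$ and $r=H-\frac12\Delta$. Then $H/\sigma\le1+3\delta$ and $r/\sigma\ge1+\delta/4$.

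The numbers $a_n=M_n\sigma^{-pn}$ satisfy $a_n\le C_0e^{3p\delta n}$. By Theorem 1.1, they also satisfy $a_{dn}\le\Gamma a_n^{d-1}$. Let $n_0=\lceil1/\delta\rceil\le2/\delta$. Induction on $j$ gives

$$a_{d^jn_0}\le\big(\Gamma^jC_0e^{6p}\big)^{(d-1)^j}.$$

On the other hand, $(r/\sigma)^{pd^jn_0}\ge(5/4)^{d^j}$.

Since $j(d-1)^j=o(d^j)$, there is a computable $j=j(d,p)$ such that $n_1=d^jn_0$ satisfies $M_{n_1}r^{-pn_1}\le\frac12$. By submultiplicativity of $M_n$,

$$\Phi(r)\le d^2\sum_{n\ge0}M_nr^{-pn}\le2d^2\sum_{n<n_1}a_n\le\frac{4d^{j+2}C_0e^{6pd^j}}{\delta}.\qquad∎$$

The second lemma renews the basis with the same constant $C_0$, so that losses do not accumulate. Its exchange procedure is that of barycentric spanners [1].

**LEMMA 4.2.** *From a solution of $\mathrm{LP}(r,R)$ one can compute, in polynomial time, an $r$-adapted basis whose entries have $O(\log(RD))$ bits.*

*Proof.* By Theorem 3.4, $\|x\|_*=f_r(x)^{1/p}$ is finite. It is a norm, being an $\ell_p$-sum of seminorms with $\|x\|_*\ge\|x\|_\infty$. From $Tf_r\le f_r$ we get

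$$\mathbb E\|\Pi_nx\|_*^p\le r^{pn}\|x\|_*^p.\tag{4.1}$$

Also $f_r(e_j)\le2f(e_j)\le4R$, so $\|x\|_*\le(4R)^{1/p}\|x\|_1$. By Proposition 3.3(a), each $x\in S$ therefore has a point $z\in X$ with

$$\|x-z\|_*\le(4R\eta)^{1/p}\le D^{-1/p}\le\tfrac12\le\tfrac12\|x\|_* .\tag{4.2}$$

On $X$ we have $0.48\le\tilde f/f_r\le1.52$. So for each $z\in X$ we can compute a power of two $\nu_z$ with $\frac14\|z\|_*\le\nu_z\le4\|z\|_*$.

Choose any basis $b_1,\dots,b_d$ among the vectors $z/\nu_z$. While one of these vectors has a coordinate of modulus greater than $2$ in the current basis, exchange it for the corresponding basis vector. Each exchange more than doubles the modulus of the determinant. All the vectors have $O(\log(RD))$ bits, so there are $O(\log(RD))$ exchanges.

Let $\|\cdot\|_b$ be the maximum norm of the coordinates in the final basis. Then $\|b_j\|_*\le4$, and $\|z\|_b\le8\|z\|_*$ for $z\in X$. Let $\kappa=\max_{x\ne0}\|x\|_b/\|x\|_*$. By (4.2), $\kappa\le8\cdot\frac32+\frac12\kappa$, so $\kappa\le24$. Now (4.1) gives

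$$\mathbb E\|\Pi_nb_j\|_b^p\le96^pr^{pn}.$$

The Euclidean operator norm of a matrix is at most $\sqrt d$ times the sum of the maximum norms of its columns. Minkowski's inequality thus yields $M_n\le C_0r^{pn}$ in the new basis. ∎

**THEOREM 4.3.** *For every $d\ge2$ and rational $p\ge1$, a deterministic algorithm computes the $p$-radius of any finite family of rational $d\times d$ matrices to $k$ bits in*

$$C(d,p)\,(L+k)^{c}\,2^{ckd/p}$$

*bit operations, where $c$ is absolute. It solves $O(L+k)$ linear programs, each with $O(\varepsilon^{-(d-1)/p})$ unknowns.*

*Proof.* By Theorem 1.1, $\rho_p=0$ exactly when $M_d=0$. This holds exactly when $d$ iterations of $Y\mapsto\sum_iA_i^TYA_i$, started at $I$, give zero, which we test first. Otherwise some product of length $d$ is a nonzero rational matrix, so $M_d\ge2^{-O(L)}$. Theorem 1.1 with $n=1$ then gives $\rho_p\ge2^{-O(L)}$.

We maintain an $H$-adapted basis and a number $\Delta$ with

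$$0\le H-\Delta\le\rho_p\le H .$$

Initially $H=\Delta=\max_i|A_i|$, in the given basis. While $\Delta>\varepsilon(H-\Delta)$, we solve $\mathrm{LP}(r,R)$ in the current basis, with

$$r=H-\tfrac12\Delta,\qquad R=\lceil C_1H/\Delta\rceil,$$

where $C_1$ has been rounded up to an integer. Since $r\ge H/2$, any fixed integer $D\ge(2d^2)^pC_0$ is admissible. There are two outcomes.

- If the program is infeasible, Theorem 3.4(i) and Lemma 4.1 give $\rho_p>H-\frac34\Delta$. We replace $\Delta$ by $\frac34\Delta$.
- If it is feasible, then $\rho_p\le r$. We replace $(H,\Delta)$ by $(r,\frac12\Delta)$ and pass to the basis of Lemma 4.2.

Both steps preserve the invariant. At termination, $\rho_p\le H\le(1+\varepsilon)\rho_p$, and we output $H$.

The loop has stopped by the time $\Delta\le\varepsilon\rho_p/2$, so it runs $O(L+k)$ times. During the loop $H/\Delta<1+1/\varepsilon$. Hence $R=O(1/\varepsilon)$, and the grid has $O(\varepsilon^{-(d-1)/p})$ points.

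Each change of basis has $O(k)$ bits, so their composition has $O(k(L+k))$ bits. All other work is polynomial, of absolute degree, in $L+k$ and the size of the grid. ∎

## 5. Nonnegative matrices

We now take $V=\mathbb R_+^d$. The grids of Proposition 3.3(b) depend only logarithmically on $R$, so a single diagonal change of basis will suffice. In this section all implied constants are absolute.

For a random variable $\xi$, write $\|\xi\|_{L_p}=(\mathbb E|\xi|^p)^{1/p}$. Put $\gamma_{ij}=\|a_{ij}\|_{L_p}$, where $a_{ij}$ is an entry of the random matrix $A$.

We use the supermultiplicativity of diagonal entries, as in [4] for the joint spectral radius. The entry $(\Pi_{nl})_{ii}$ is at least a product of $l$ independent copies of $(\Pi_n)_{ii}$. Letting $l\to\infty$ gives

$$\|(\Pi_n)_{ii}\|_{L_p}\le\rho_p^n.\tag{5.1}$$

In particular, the product of the $\gamma_{ij}$ along any cycle of length $n$ is at most $\rho_p^n$. Conversely, Minkowski's inequality gives $\rho_p\le d\max\gamma_{ij}$.

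Call $\mathcal M$ *normalized* if all $\gamma_{ij}\le1$ and $\rho_p\ge\frac18$.

**LEMMA 5.1.** *In time polynomial in $L$ and $p$, one can either detect that $\rho_p=0$, or normalize $\mathcal M$ by a scalar multiplication and a diagonal similarity.*

*Proof.* Consider the directed graph of the pairs $(i,j)$ with $\gamma_{ij}>0$. If it is acyclic, then $\rho_p=0$. Otherwise compute, on its edges, integers $l_{ij}$ with

$$2^{l_{ij}-2}\le\gamma_{ij}\le2^{l_{ij}}.$$

Let $\theta$ be the least integer for which the weights $l_{ij}-\theta$ have no positive cycle. Some cycle has mean $l$-weight greater than $\theta-1$, so $\rho_p\ge2^{\theta-3}$.

Let $\pi_i$ be the largest weight, for $l_{ij}-\theta$, of a possibly empty path starting at $i$. Then $\pi_i\ge l_{ij}-\theta+\pi_j$ on every edge. Replacing $a_{ij}$ by $2^{-\theta-\pi_i+\pi_j}a_{ij}$ normalizes the family and divides $\rho_p$ by $2^\theta$.

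The integers involved are $O(dL)$ in modulus, and are found by shortest path computations. ∎

**LEMMA 5.2.** *If $\mathcal M$ is normalized, $0<\delta\le1$, and $r\ge(1+\delta)\rho_p$, then $\Phi(r)\le(16d/\delta)^{pd}$.*

*Proof.* Expand the entries of $\Pi_n$ as sums over paths of length $n$. Cut a path at its last visit to its initial vertex, take one more step, and repeat. This decomposes the path into closed loops at distinct vertices $j_0,\dots,j_s$, where $s<d$, joined by $s$ single edges. The loop lengths $n_0,\dots,n_s\ge0$ sum to $n-s$.

For given vertices and lengths, the total weight of these paths is at most a product of independent factors. There are $s+1$ diagonal entries of products of lengths $n_0,\dots,n_s$, and $s$ entries of single matrices. By (5.1) and normalization, the $L_p$-norm of this product is at most $\rho_p^{n-s}$.

Using Minkowski's inequality and then summing over the lengths, we obtain

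$$\Phi(r)^{1/p}\le\sum_{n,i,j}r^{-n}\|(\Pi_n)_{ij}\|_{L_p}\le\sum_{s=0}^{d-1}d^{s+1}r^{-s}\Big(1-\frac{\rho_p}r\Big)^{-s-1}.$$

Since $r^{-1}\le8$ and $(1-\rho_p/r)^{-1}\le2/\delta$, the last sum is at most $(16d/\delta)^d$. ∎

**THEOREM 5.3.** *A deterministic algorithm, given nonnegative rational $d\times d$ matrices, a rational $p\ge1$ and an integer $k\ge1$, computes $\rho_p$ to $k$ bits in*

$$L^{c}\,(pdk)^{cd}$$

*bit operations, where $c$ is absolute.*

*Proof.* By Lemma 5.1 we may assume that $\mathcal M$ is normalized, so that $\frac18\le\rho_p\le d$. Put

$$\delta=2^{-k-1},\qquad R=(16d/\delta)^{\lceil p\rceil d},\qquad D=(8d^2)^{\lceil p\rceil}.$$

This $D$ is admissible for every $r\ge\frac18$. We have $\log(1/\eta)=O(pd(k+\log d))$, so the grid has $(pdk)^{O(d)}$ points.

By Theorem 3.4 and Lemma 5.2, feasibility of $\mathrm{LP}(r,R)$ implies $r\ge\rho_p$, and infeasibility implies $r<(1+\delta)\rho_p$. Bisect the interval $[r_-,r_+]=[\frac18,d]$, maintaining

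$$r_-\le(1+\delta)\rho_p,\qquad r_+\ge\rho_p .$$

After $O(k+\log d)$ steps, $r_+-r_-\le\delta/8$. Then $\rho_p\le r_+\le(1+2\delta)\rho_p$, as required. ∎

## 6. Other cones and an example

### 6.1. Polyhedral cones and dominated families

**COROLLARY 6.1.** *Fix a rational $p\ge1$ and a family $\mathcal M$ of rational matrices. Suppose that $\mathcal K_1,\dots,\mathcal K_s$ are pointed rational polyhedral cones with nonempty interior, and that each $A\in\mathcal M$ maps each $\mathcal K_j$ into some $\mathcal K_i$ or $-\mathcal K_i$. Then $\rho_p$ can be computed to $k$ bits in time polynomial in $k$.*

*Proof.* Let the columns of $V_j$ be nonzero rational generators of $\mathcal K_j$. Write $AV_j=\pm V_iC_{A,j}$, where $i=i(A,j)$ and $C_{A,j}$ is nonnegative and rational. Let $\hat A$ be the block matrix with $C_{A,j}$ in position $(i(A,j),j)$ and zeros elsewhere.

For any product $B$, each column of the corresponding product $\hat B$ is supported in one block $i$. Up to sign, $V_i$ maps it to the image under $B$ of the corresponding generator. Pointedness makes $\|V_ix\|$ comparable to $\|x\|$ for $x\ge0$, and the generators span $\mathbb R^d$. So $\|\hat B\|$ and $\|B\|$ are comparable, uniformly in $B$. The two families have the same $p$-radius, and Theorem 5.3 applies. ∎

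The multipositive families of [13] map finitely many cones into the interiors of these cones, up to sign. Slightly smaller rational polyhedral cones still contain the images. Corollary 6.1 therefore covers every such rational family when $p\ge1$ is rational.

### 6.2. The semidefinite cone

Theorem 5.3 does not extend to all the invariant cones considered in [9], unless #P problems can be solved in polynomial time. For a $2\times2$ family $\mathcal M$, the maps $Y\mapsto AYA^T$ act on the three-dimensional space of symmetric matrices and preserve the positive semidefinite cone. Their $p$-radius is $\rho_{2p}(\mathcal M)^2$. If $p$ is not an integer, Corollary 2.3 shows that computing it to $k$ bits is #P-hard.

### 6.3. Chaikin's scheme

The matrices of this subdivision scheme are

$$\begin{pmatrix}\omega&0\\ \omega&1-2\omega\end{pmatrix},\qquad\begin{pmatrix}1-2\omega&\omega\\0&\omega\end{pmatrix},\qquad0<\omega<\tfrac12 .$$

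At $\omega=\frac13$, one of the values studied in [9, section 5.1], both have a double eigenvalue. The pair is then not dominated, so the theorem of [13] does not apply. Theorem 5.3 gives $k$ bits of $\rho_p$ in time polynomial in $k$, $p$ and the input length, uniformly over all rational $\omega$ in this range.

## 7. Conclusion

In fixed dimension, the $p$-radius of any rational family can be computed deterministically with a dependence on the accuracy of order $\varepsilon^{-O(d/p)}$, up to logarithmic factors. For nonnegative families the dependence is polynomial in $\log(1/\varepsilon)$. Under ETH, neither exponent can be improved by more than an absolute factor in the ranges stated in section 1.

These are complexity results. The constant $C(d,p)$ furnished by Lemma 4.1 is very large, and we make no claim about practical performance. The bounds for arbitrary matrices also leave a gap when $p$ is small compared with $d$.

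**OPEN QUESTION 1.** *For $p<d$ not an even integer, what is the best exponent of $1/\varepsilon$ attainable by a deterministic algorithm?*
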